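# Beyond pinching: Exact exponents of inconclusive testing of full-rank quantum states with adaptive block measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ji and Regula showed that a test which abstains with exponentially small probability can beat the quantum Hoeffding bound. Their construction repeats one pinching measurement, and they left open what can be gained by choosing measurements adaptively. We answer this question for finite-dimensional full-rank states and all protocols that measure the $n$ copies in successive blocks of length $o(n)$, passing only classical information between blocks. The achievable region of the two error exponents and the two inconclusiveness exponents has a single-letter description in terms of sandwiched Rényi divergences, and it is attained by switching between the two pinchings. For small enough inconclusiveness exponents, the region is cut out by two Hoeffding constraints, as in the classical case. In general there is a third constraint, caused by a corner of the regularised measured Rényi divergence at order $1/2$. This constraint is needed if and only if the states do not commute. For exactly these pairs, adaptive block protocols are also strictly stronger than non-adaptive ones.

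## I. Introduction

The two errors in the discrimination of $\rho^{\otimes n}$ and $\sigma^{\otimes n}$ can both decay exponentially, at rates linked by the quantum Hoeffding bound [2, 3]. Ji and Regula [1] showed that this trade-off disappears if the test may abstain with vanishing probability. Part of the advantage survives when abstentions must be exponentially rare.

These two results come from different constructions. The first uses the adaptive measurements of Li, Tan and Tomamichel [4], and it is optimal. The second applies one fixed pinching measurement to many blocks of copies [1, Proposition 6]. This requires choosing between the eigenbases of the two states, and either choice can cost part of one error exponent. Section II H of [1] raises the question of whether the adaptive method extends to exponentially rare abstentions. It also observes that the method cannot reach the Petz–Rényi bound conjectured there for unrestricted measurements. What the method can reach was left undetermined.

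Here we determine it for full-rank states. We consider every protocol that measures blocks of $o(n)$ copies one after another, choosing each block length and each measurement from the earlier outcomes. This class contains both constructions of [1].

Our findings concern two regimes. When the inconclusiveness exponents are small enough, adaptivity removes the need to choose a basis, and each error attains the better of its two pinching exponents. No protocol in the class does better.

One might expect this to hold for all exponents, which would give the classical formula with measured Rényi divergences substituted into it. We prove that this fails for every non-commuting full-rank pair, and we find the missing constraint exactly. Its effect can be large: for nearly pure qubit states, the classical formula can overestimate the optimal error exponent by an arbitrarily large factor.

### A. Prior works

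Classical testing with exponentially rare abstentions is well understood [5, 6]. Its region is described by two Hoeffding constraints [1, Lemma 5]. Hayashi [7] proved that, without abstention, choosing measurements adaptively does not improve the Stein, Chernoff or Hoeffding exponents. Adaptivity has since been studied in sequential quantum testing [4, 8], in classical testing of several hypotheses [9], and in classical testing with vanishing inconclusiveness [10]. The reverse sandwiched divergences that arise from pinching also govern certain composite two-outcome problems [11]. To our knowledge, the adaptive region with four exponents has not been determined before.

We pass from a dynamic programme to a Hamilton–Jacobi equation. This step is familiar from large deviations [12], and we use the convergence argument of Barles and Souganidis [13]. The chord condition that appears below is Oleinik's entropy condition [14]. The difficulty is that the Hamiltonian and the initial data are both neither convex nor concave, so the standard solution formulas do not apply. Our contribution is to identify the shape of the quantum Hamiltonian and to solve the equation explicitly.

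### B. Structure of the paper

Section II defines the protocols, states the optimal region, and compares adaptive with non-adaptive testing. Section III evaluates the region in a symmetric setting. All proofs are in the Appendix.

## II. Asymmetric hypothesis testing

### A. Setting

Throughout, $\rho\neq\sigma$ are full-rank states on a finite-dimensional space, and logarithms are natural.

A *block protocol* on $n$ copies proceeds in rounds. In each round it uses the earlier outcomes to choose a number $k\le k_n$ and a finite-outcome measurement $\mathcal M$, which it applies to $k$ fresh copies. We write $|\mathcal M|=k$. Only the outcome is kept. At the end, the protocol guesses $\rho$, guesses $\sigma$, or abstains, possibly at random. We always require $k_n=o(n)$. A protocol is *non-adaptive* if its measurements are fixed in advance, although they may differ between blocks.

Let $\alpha_n$ be the probability of guessing $\sigma$ under $\rho$, and $\beta_n$ the probability of guessing $\rho$ under $\sigma$. Let $\pi_n(\rho)$ and $\pi_n(\sigma)$ be the probabilities of making a guess. A quadruple $(A,B,K,L)$ of positive numbers is *achievable* if some sequence of block protocols satisfies

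$$
\begin{aligned}
\alpha_n&\le e^{-nA+o(n)}, & 1-\pi_n(\rho)&\le e^{-nK+o(n)},\\
\beta_n&\le e^{-nB+o(n)}, & 1-\pi_n(\sigma)&\le e^{-nL+o(n)}.
\end{aligned}
\tag{1}
$$

Since $\pi_n\to1$, the conditional errors used in [1] have the same exponents as $\alpha_n$ and $\beta_n$.

We sometimes restrict the measurements to a *menu* $\mathbb M$, meaning a fixed family that contains at least one single-copy measurement. When no menu is mentioned, all measurements are allowed.

### B. Error exponent trade-offs

If $\mathcal M$ has outcome distributions $P$ and $Q$ under the two hypotheses, put

$$
\psi_{\mathcal M}(s)=-\log\sum_o P(o)^sQ(o)^{1-s},\qquad
\Psi_{\mathbb M}(s)=\sup_{\mathcal M\in\mathbb M}\frac{\psi_{\mathcal M}(s)}{|\mathcal M|},\qquad s\in[0,1].
$$

For the menu of all measurements we write simply $\Psi$. It is known that

$$
\Psi(s)=\begin{cases}
s\,\widetilde D_{1-s}(\sigma\|\rho), & s\in I_-:=[0,\tfrac12],\\[2pt]
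(1-s)\,\widetilde D_s(\rho\|\sigma), & s\in I_+:=[\tfrac12,1],
\end{cases}
\tag{2}
$$

where $\widetilde D_s(\rho\|\sigma)=\frac1{s-1}\log\operatorname{Tr}\big(\sigma^{\frac{1-s}{2s}}\rho\,\sigma^{\frac{1-s}{2s}}\big)^s$ is the sandwiched Rényi divergence [15].

The upper bound in (2) is data processing [16]. On $I_+$ it is attained, as $k\to\infty$, by measuring in a common eigenbasis of $\sigma^{\otimes k}$ and the pinching of $\rho^{\otimes k}$ with respect to $\sigma^{\otimes k}$ [17]. On $I_-$ the roles of the states are exchanged. We call these the *two pinching measurements*.

If $K\ge A$ or $L\ge B$, abstentions can be replaced with guesses at no cost in the exponents, and the problem reduces to conventional testing. We therefore assume

$$
A>K>0,\qquad B>L>0.
\tag{3}
$$

Merging the abstention with either guess gives a two-outcome test, with exponents $(K,B)$ or $(A,L)$. In terms of the affine functions

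$$
a(s)=sK+(1-s)B,\qquad b(s)=sA+(1-s)L,
$$

the resulting necessary conditions are the *Hoeffding constraints*

$$
\max_{[0,1]}\,(\Psi_{\mathbb M}-a)\ge0,\qquad \max_{[0,1]}\,(\Psi_{\mathbb M}-b)\ge0.
\tag{4}
$$

Equivalently,

$$
B\le B_K:=\sup_{0<s<1}\frac{\Psi_{\mathbb M}(s)-sK}{1-s},\qquad
A\le A_L:=\sup_{0<s<1}\frac{\Psi_{\mathbb M}(s)-(1-s)L}{s}.
\tag{5}
$$

For small $K$ and $L$, nothing more is required.

**Proposition 1.** *Let $\rho\ne\sigma$ have full rank, and let $\mathbb M$ consist either of all measurements or of all single-copy measurements. There is $K_0>0$ such that a quadruple satisfying (3) and $K,L\le K_0$ is achievable with $\mathbb M$ if and only if (5) holds.*

The single-copy case is a large-deviation refinement of the adaptive result of [1, 4]. With all measurements allowed, each of $A_L$ and $B_K$ is the larger of the two corresponding pinching exponents in [1, Proposition 6]. As $K,L\to0$, they converge to $D(\sigma\|\rho)$ and $D(\rho\|\sigma)$. With a fixed pinching, one of these limits is replaced by the quantity $D^\star$ of [1], which can be strictly smaller.

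### C. A quantum obstruction

The two constraints in (4) are usually met at different orders $s_1$ and $s_2$. Roughly speaking, a protocol that has to protect both constraints at once operates at an intermediate order $s$. It then gains $\Psi(s)$ per copy, whereas it needs the value at $s$ of the chord joining $(s_1,\Psi(s_1))$ and $(s_2,\Psi(s_2))$. Classically $\Psi$ is concave, so this causes no loss. For non-commuting states, concavity fails at the fidelity point

$$
f:=\Psi(\tfrac12)=-\log\big\|\sqrt\rho\sqrt\sigma\big\|_1 .
$$

**Lemma 2.** *For full-rank $\rho\neq\sigma$, the function $\Psi$ is continuously differentiable and strictly concave on each of $I_-$ and $I_+$, and*

$$
\Psi'(\tfrac12+)-\Psi'(\tfrac12-)\ \ge\ 4\log\frac{\|\sqrt\rho\sqrt\sigma\|_1}{\operatorname{Tr}\sqrt\rho\sqrt\sigma}.
\tag{6}
$$

*If the states do not commute, the right-hand side is positive, and there is an affine function $\Lambda\ge\Psi$ that touches $\Psi$ at exactly two points $s_\pm$, with $0<s_-<\frac12<s_+<1$.*

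For non-commuting states, the least concave majorant $\widehat\Psi$ of $\Psi$ therefore equals $\Lambda$ on $[s_-,s_+]$ and equals $\Psi$ elsewhere. Define the *concavity defect* by

$$
\delta=\widehat\Psi-\Psi,\qquad \Delta=\delta(\tfrac12)>0 .
$$

It is positive exactly on $(s_-,s_+)$. On $[s_-,\frac12]$ it is convex and increasing.

### D. The optimal region

Exchanging the hypotheses exchanges $A$ with $B$ and $K$ with $L$, so we may assume $K+B\le A+L$. Put

$$
G(t)=\max\Big\{\lambda\big[t\Psi(s_1)-a(s_1)\big]+(1-\lambda)\big[t\Psi(s_2)-b(s_2)\big]\Big\},
\tag{7}
$$

where the maximum is over $s_1\in I_+$, $s_2\in I_-$ and $\lambda\in[0,1]$ with $\lambda s_1+(1-\lambda)s_2=\frac12$. Then define two non-negative numbers:

$$
\mu=\frac1\Delta\,\min_{0\le t\le1}\Big[G(t)-tf+a(\tfrac12)\Big],
\tag{8}
$$

$$
\nu=\max\Big\{t\in[0,1]:\ (t-\mu)\,\delta(s)\le b(s)-a(s)\ \text{ for some }s\in I_-\Big\}.
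\tag{9}
$$

Our main result is the following.

**Theorem 3.** *Let $\rho$ and $\sigma$ be non-commuting full-rank states, and suppose that $A>K>0$, $B>L>0$ and $K+B\le A+L$. Then $(A,B,K,L)$ is achievable by block protocols if and only if*

$$
\max_{[0,1]}(\Psi-a)\ge0,\qquad \max_{[0,1]}(\Psi-b)\ge0,
$$

*and*

$$
\max\Big\{\max_{I_-}\,(\Psi+\mu\delta-a),\ \ \max_{I_+}\,(\Psi+\nu\delta-b)\Big\}\ \ge\ 0 .
\tag{10}
$$

*Every such quadruple can be achieved using only the two pinching measurements, with each choice determined by the number of remaining copies and the current likelihood ratio. The bound $k_n$ on the block length may tend to infinity arbitrarily slowly.*

All quantities in the theorem are obtained from the single-copy function (2) by optimising over a few real parameters. In particular, a combination of the two techniques of [1] is optimal among all block protocols.

### E. Adaptivity in the large-block limit

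Corollary 2 of [1] shows that large blocks make adaptivity unnecessary when inconclusiveness is only required to vanish. The same might be expected here, since an adaptive protocol on a block is itself a measurement on that block. However, independent measurements on many blocks are governed by one concave function below $\Psi$, and this is a real restriction.

**Corollary 4.** *For full-rank $\rho\ne\sigma$, the following are equivalent.*

1. *The states commute.*
2. *Every quadruple satisfying (3) and the Hoeffding constraints for $\Psi$ is achievable by block protocols.*
3. *Every quadruple achievable by block protocols is achievable by non-adaptive block protocols.*

## III. Symmetric hypothesis testing

Suppose that a unitary exchanges $\rho$ and $\sigma$, as happens for any two qubit states with the same spectrum. Then $\Psi(s)=\Psi(1-s)$. We take $A=B=E$ and $K=L$, and ask how far $E$ can exceed the Chernoff exponent of block protocols, which is $\xi=\max\Psi$.

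For non-commuting states, let $s_*$ be the unique point of $(s_+,1)$ with $\Psi(s_*)=f$, and put

$$
x_0=\frac{\xi-f}{s_*-\frac12},\qquad x_1=-\Psi'(s_*).
$$

**Corollary 5.** *Let $\rho$ and $\sigma$ be non-commuting full-rank states exchanged by a unitary. Then $0<x_0<x_1$ and $x_0\le2f$. For $E>K>0$, the quadruple $(E,E,K,K)$ is achievable by block protocols if and only if $x=E-K$ satisfies*

$$
K\le\begin{cases}
\displaystyle\max_{s\in[0,1]}\big[\Psi(s)-(1-s)x\big], & x\ge x_1,\\[6pt]
f-(1-s_*)x, & x_0\le x\le x_1,\\[4pt]
\displaystyle\max_{s\in I_+}\Big[\Psi(s)+\frac{x}{x_0}\,\delta(s)-sx\Big], & x\le x_0 .
\end{cases}
\tag{11}
$$

The first line is the Hoeffding constraint. The second is the straight segment $s_*K+(1-s_*)E=f$, whose position is fixed by the fidelity. The third joins this segment to the point $E=K=\xi$.

Near that point the boundary is $K=\xi-s_+x+o(x)$, because $s_+$ is the unique maximiser of $\Psi$ on $I_+$ and $\delta(s_+)=0$. The marginal return on lowering $K$ is thus

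$$
\frac{E-\xi}{\xi-K}\ \longrightarrow\ \frac{1-s_+}{s_+}<1 .
$$

The Hoeffding constraints alone would permit the reciprocal rate, $s_+/(1-s_+)>1$.

**Example.** Mix two distinct, non-orthogonal pure qubit states $|\chi_0\rangle$ and $|\chi_1\rangle$ with an amount $\varepsilon$ of white noise, and put $f_0=-\log|\langle\chi_0|\chi_1\rangle|$. As $\varepsilon\to0$, formula (2) gives $\Psi(s)\to2sf_0$ for each $s\in[\frac12,1)$. Fix $K\in(f_0,2f_0)$. Then the bound (5) on $E$ tends to infinity. But for small $\varepsilon$ we have $K>f$, while the first two lines of (11) are at most $f$. Every achievable $E$ therefore satisfies $E\le K+x_0\le K+2f$, which stays bounded.

## IV. Discussion

For full-rank states, Theorem 3 shows exactly how far the measurement-based constructions of [1] can be improved. Going further requires a resource outside our class, such as blocks of length proportional to $n$, quantum memory between rounds, or returning to partly measured copies. We make no claim about those settings, and in particular none about the conjecture of [1] for unrestricted measurements.

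Two questions remain close to our setting. For single-copy measurements, Lemma S1 characterises the whole region through a differential equation, but Proposition 1 evaluates it only for small $K$ and $L$. For states without full rank, the log-likelihood ratio can be unbounded, and our convergence argument does not apply as written.

---

# Appendix

Section S1 reduces achievability, for any menu, to the sign of one value of the solution of a differential equation. The results of the main text are then proved as follows.

- Lemma 2 and Proposition 1: Section S2.
- Theorem 3: Section S3.
- Corollaries 4 and 5: Section S4.

## S1. Reduction to a Hamilton–Jacobi equation

### A. Properties of viscosity solutions

Choose $\kappa$ with $e^{-\kappa}\sigma\le\rho\le e^\kappa\sigma$. Every possible outcome of a measurement $\mathcal M$ then has a log-likelihood ratio $Z=\log(P/Q)$ with $|Z|\le\kappa|\mathcal M|$. Hence $\Psi_{\mathbb M}$ is $\kappa$-Lipschitz. It vanishes at $0$ and $1$, and we extend it by zero to $\mathbb R$. Consider the equation

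$$
\partial_tu=\Psi_{\mathbb M}(\partial_zu),\qquad t>0,\ z\in\mathbb R.
\tag{S1}
$$

A Lipschitz function $u$ is a *subsolution* if $\partial_t\varphi\le\Psi_{\mathbb M}(\partial_z\varphi)$ at every local maximum of $u-\varphi$, for every $C^1$ function $\varphi$. It is a *supersolution* if the reverse inequality holds at local minima. It is a *solution* if it is both. We use four standard facts [18–20].

**(V1)** If a subsolution and a supersolution on $(t',t'')\times\mathbb R$ satisfy $u_{\rm sub}\le u_{\rm sup}$ at time $t'$, then this inequality holds on $[t',t'']\times\mathbb R$. In particular, solutions are unique.

**(V2)** (Hopf's formula.) If $h$ is continuous and concave on $[0,1]$, then
$$\max_{s\in[0,1]}\big[sz+h(s)+(t-t')\Psi_{\mathbb M}(s)\big]$$
is a solution for $t>t'$.

**(V3)** A finite maximum of subsolutions is a subsolution. A finite minimum of supersolutions is a supersolution.

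**(V4)** A finite minimum of $C^1$ solutions is a subsolution if, at each point, the $z$-derivatives $s_i$ of the functions attaining the minimum satisfy
$$\sum_i\lambda_i\Psi_{\mathbb M}(s_i)\le\Psi_{\mathbb M}\Big(\sum_i\lambda_is_i\Big)$$
for all probability vectors $\lambda$. This is because the gradient of a function touching the minimum from above lies in the convex hull of their gradients.

### B. The limit of the optimal risk

**Lemma S1.** *Fix a menu $\mathbb M$, positive numbers $A,B,K,L$, and a sequence $k_n\to\infty$ with $k_n=o(n)$. Let $R_n$ be the infimum, over block protocols using $\mathbb M$, of*

$$
e^{nA}\alpha_n+e^{nB}\beta_n+e^{nK}\big(1-\pi_n(\rho)\big)+e^{nL}\big(1-\pi_n(\sigma)\big).
$$

*Then $-\frac1n\log R_n\to u(1,0)$, where $u$ is the solution of (S1) with*

$$
u(0,z)=\max\big\{-B,\ z-A,\ \min\{z-K,-L\}\big\}.
\tag{S2}
$$

*Consequently, $(A,B,K,L)$ is achievable with $\mathbb M$ if and only if $u(1,0)\ge0$.*

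**Proof.** Fix $n$, and weight the terms of the risk belonging to $\rho$ and $\sigma$ by $p$ and $q$. Let $V_N(p,q)$ be the infimum of this weighted risk over protocols using at most $N$ copies, in blocks of length at most $k_n$. It is non-decreasing in each argument and homogeneous of degree one, and

$$
V_0(p,q)=\min\{e^{nB}q,\ e^{nA}p,\ e^{nK}p+e^{nL}q\}.
$$

Put $u_n(t,z)=-\frac1n\log V_{nt}(e^{-nz},1)$ for $t\in\frac1n\mathbb N_0$. Unused copies may be measured and their outcomes ignored. Conditioning on the first round therefore gives, for $t>0$,

$$
1=\inf_{\mathcal M}\sum_oQ(o)\exp\Big(n\Big[u_n(t,z)-u_n\Big(t-\tfrac{|\mathcal M|}n,\ z-\tfrac{Z(o)}n\Big)\Big]\Big),
\tag{S3}
$$

where $\mathcal M\in\mathbb M$ and $|\mathcal M|\le\min\{nt,k_n\}$.

*Compactness.* The function $u_n$ is non-decreasing and $1$-Lipschitz in $z$. We claim that

$$
e^{-\kappa(j+k_n)}V_{N-j}\le V_N\le V_{N-j}.
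$$

The second inequality is clear. For the first, stop a protocol on $N$ copies just before the first round that would take it beyond $N-j$ copies. Fewer than $j+k_n$ copies remain. Every continuation thus has probabilities with $P\ge e^{-\kappa(j+k_n)}Q$, and summing over continuations gives

$$
\sum V_0(pP,qQ)\ge e^{-\kappa(j+k_n)}V_0(p,q).
$$

This proves the claim, and hence

$$
|u_n(t,z)-u_n(t',z)|\le\kappa\big(|t-t'|+k_n/n\big).
$$

Also, $u_n(0,\cdot)$ converges uniformly to (S2). By the Arzelà–Ascoli argument, every subsequence has a further subsequence converging locally uniformly to a Lipschitz function $u$ with these initial data. By (V1), it suffices to show that any such $u$ is a solution.

*The equation.* Suppose that $u-\varphi$ has a local extremum at $(t,z)$, with $t>0$. We may take the extremum to be strict. Write $\tau=\partial_t\varphi(t,z)$ and $s=\partial_z\varphi(t,z)$, and note that $s\in[0,1]$. On a fixed neighbourhood, $u_n-\varphi$ has extrema of the same kind at grid points $(t_n,z_n)\to(t,z)$. Since $k_n=o(n)$,

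$$
n\Big[\varphi(t_n,z_n)-\varphi\Big(t_n-\tfrac kn,\ z_n-\tfrac Zn\Big)\Big]=k\tau+sZ+k\,o(1),
$$

uniformly for $k\le k_n$ and $|Z|\le\kappa k$. Moreover, $\sum_oQ(o)e^{sZ(o)}=e^{-\psi_{\mathcal M}(s)}$.

At a maximum, (S3) now gives

$$
1\ge\inf_{1\le k\le k_n}\exp\big(k[\tau-\Psi_{\mathbb M}(s)-o(1)]\big),
$$

which forces $\tau\le\Psi_{\mathbb M}(s)$. At a minimum, it gives

$$
1\le\exp\big(|\mathcal M|\tau-\psi_{\mathcal M}(s)+o(1)\big)
$$

for each fixed $\mathcal M\in\mathbb M$, so $\tau\ge\Psi_{\mathbb M}(s)$. Thus $u$ is a solution.

Finally, $R_n=V_n(1,1)$, and (1) holds exactly when the risk is at most $e^{o(n)}$. Any sublinear bound on the block length can be enlarged to one that tends to infinity, so the last assertion follows. ∎

### C. The Hoeffding constraints and the chord condition

From now on assume (3). For $c\in\{a,b\}$, put

$$
u_c(t,z)=\max_{s\in[0,1]}\big[sz+t\Psi_{\mathbb M}(s)-c(s)\big].
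$$

Both functions are solutions by (V2). Since $A>K$ and $B>L$, the initial data (S2) equal

$$
\min\big\{\max\{z-K,-B\},\ \max\{z-A,-L\}\big\}=\min\{u_a,u_b\}(0,z).
$$

**Lemma S2.** *We have $u\le\min\{u_a,u_b\}$, so (4) is necessary for achievability. Conversely, suppose that $a(s_1)\le\Psi_{\mathbb M}(s_1)$ and $b(s_2)\le\Psi_{\mathbb M}(s_2)$. If the chord of $\Psi_{\mathbb M}$ between $s_1$ and $s_2$ nowhere exceeds $\Psi_{\mathbb M}$, then the quadruple is achievable with $\mathbb M$.*

**Proof.** The first claim follows from (V3) and (V1). For the second, the function

$$
\min\big\{s_1z+t\Psi_{\mathbb M}(s_1)-a(s_1),\ \ s_2z+t\Psi_{\mathbb M}(s_2)-b(s_2)\big\}
$$

is a subsolution by (V4). It lies below $u$ at $t=0$ and is non-negative at $(1,0)$. ∎

## S2. The corner at order one half

### A. Proof of Lemma 2

Each $\psi_{\mathcal M}$ is concave and vanishes at $0$ and $1$. For every menu, therefore,

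$$
\frac{\Psi_{\mathbb M}(s)}s\ \text{ is non-increasing},\qquad \frac{\Psi_{\mathbb M}(s)}{1-s}\ \text{ is non-decreasing}.
\tag{S4}
$$

*Strict concavity.* On $I_+$, the function $\Psi$ is the limit of the concave functions $\psi_{\mathcal M}/|\mathcal M|$ along one sequence of pinching measurements, so it is concave. Its expression in (2) is real analytic on a neighbourhood of $I_+$. It is thus either strictly concave or affine there.

If it were affine, $\widetilde D_s$ would be constant on $I_+$, giving $\widetilde D_{1/2}(\rho\|\sigma)=D(\rho\|\sigma)$. But

$$
\widetilde D_{1/2}(\rho\|\sigma)\le-2\log\operatorname{Tr}\sqrt\rho\sqrt\sigma<D(\rho\|\sigma).
$$

The strict inequality is Jensen's inequality for the Nussbaum–Szkoła distributions [21], which are distinct and have the same support. The argument on $I_-$ is symmetric.

*The corner.* We use the two-parameter family of [22], in the form

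$$
\Phi(s,r)=-\log\operatorname{Tr}\big|\rho^{sr}\sigma^{(1-s)r}\big|^{1/r}.
$$

The estimate that follows is closely related to the equality case of the Araki–Lieb–Thirring inequality [23].

The function $\Phi$ is smooth for $r>0$, and $\Psi(s)=\Phi\big(s,\,1/(2\max\{s,1-s\})\big)$. Put

$$
g(r)=\log\big\|\rho^{r/2}\sigma^{r/2}\big\|_{1/r},
$$

so that $\Phi(\frac12,r)=-g(r)/r$. The chain rule gives

$$
\Psi'(\tfrac12+)-\Psi'(\tfrac12-)=-4\,\partial_r\Phi(\tfrac12,1)=4\,[g'(1)-g(1)].
$$

The three-line theorem for Schatten norms [24] states that $r\mapsto\log\sup_y\|X(r+iy)\|_{1/r}$ is convex whenever $X$ is bounded and holomorphic on a vertical strip within $0<r\le1$. For $X(\zeta)=\rho^{\zeta/2}\sigma^{\zeta/2}$, the norms do not depend on $y$. Hence $g$ is convex on $[\frac12,1]$, and

$$
g'(1)-g(1)\ge g(1)-2g(\tfrac12)=\log\frac{\|\sqrt\rho\sqrt\sigma\|_1}{\operatorname{Tr}\sqrt\rho\sqrt\sigma}.
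$$

This proves (6). The last expression vanishes only if $\sqrt\rho\sqrt\sigma$ is positive semidefinite. In that case it is Hermitian, so the states commute.

*The common tangent.* Suppose that the states do not commute, and let $\Lambda$ be a supporting line of the least concave majorant of $\Psi$ at $\frac12$. The corner excludes $\Lambda(\frac12)=\Psi(\frac12)$, so $\Lambda$ touches $\Psi$ on both sides of $\frac12$. By strict concavity it touches once on each side, at points $s_\pm$.

If $s_-=0$, then (S4) and strict concavity give $\Lambda'=\Psi(s_+)/s_+\le2f<\Psi'(0)$. This contradicts $\Lambda\ge\Psi$. Similarly, $s_+<1$. ∎

### B. Proof of Proposition 1

Necessity is in Lemma S2. For sufficiency, let $s_1$ and $s_2$ attain the suprema defining $B_K$ and $A_L$. They exist for small positive $K$ and $L$.

For the single-copy menu, the supremum defining $\Psi_{\mathbb M}(s)$ can be restricted to orthonormal bases [25], and is then attained by compactness. For either menu, $r(s)=\Psi_{\mathbb M}(s)/(1-s)$ is strictly increasing on $[\frac12,1)$. For all measurements this follows from Lemma 2. For single-copy measurements it holds because the Rényi divergence of two distinct distributions with the same support is strictly increasing in its order.

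Now $B_K\le r(s_1)$, while $B_K\to\sup r$ as $K\to0$. Together with (S4), this shows that $s_1\to1$. Likewise $s_2\to0$ as $L\to0$. The height at $\frac12$ of the chord between $s_2$ and $s_1$ therefore tends to zero.

For the menu of all measurements, this height is eventually less than $f$. Concavity on the two halves then places the whole chord below $\Psi$.

For the single-copy menu, let $\mathcal M$ be an optimal basis at $s_1$. Its distributions satisfy $D(P\|Q)\ge r(s_1)\ge r(\frac12)>0$. The bases with $D(P\|Q)\ge r(\frac12)$ form a compact set, on which $\psi_{\mathcal M}(\frac12)$ has a positive minimum. For small $K$ and $L$, concavity of $\psi_{\mathcal M}$ thus places the chord below $\psi_{\mathcal M}\le\Psi_{\mathbb M}$ on $[\frac12,s_1]$. The same argument applies on $[s_2,\frac12]$.

In both cases Lemma S2 gives achievability. ∎

## S3. The optimal region: proof of Theorem 3

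We solve (S1) for the Hamiltonian $\Psi$ on three successive time intervals.

### A. Auxiliary functions

For $c\in\{a,b\}$, define

$$
\begin{aligned}
u_c^\pm(t,z)&=\max_{s\in I_\pm}\big[sz+t\Psi(s)-c(s)\big],\\
W^-(t,z)&=\max_{s\in I_-}\big[sz+t\Psi(s)+\mu\delta(s)-a(s)\big],\\
W^+(t,z)&=\max_{s\in I_+}\big[sz+t\Psi(s)+\nu\delta(s)-b(s)\big],\\
\Pi(t,z)&=\tfrac z2+tf+\mu\Delta-a(\tfrac12).
\end{aligned}
$$

Thus $u_c=\max\{u_c^-,u_c^+\}$. We will prove that

$$
u(1,\cdot)=\min\big\{u_a,\ u_b,\ \max\{W^-,W^+\}\big\}(1,\cdot).
\tag{S5}
$$

At $z=0$, this and Lemma S1 give the characterisation in Theorem 3. We first collect six observations.

**(i) Smoothness and monotonicity.** A strictly concave maximand has a unique maximiser $s$. The maximum is then $C^1$, with gradient $(\Psi(s),s)$. Hence $u_c^\pm$ are $C^1$ solutions for $t>0$. Since $t\Psi+\mu\delta=(t-\mu)\Psi+\mu\widehat\Psi$, the same holds for $W^-$ when $t>\mu$, and likewise for $W^+$ when $t>\nu$. Here $\mu\ge0$, as the choice $\lambda=1$, $s_1=\frac12$ in (7) shows. The affine function $\Pi$ is a solution at all times.

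The $z$-slopes of the functions marked $\pm$ lie in $I_\pm$. A function marked $+$ minus one marked $-$ is therefore non-decreasing in $z$. An affine function of $z$-slope $\frac12$ can play either role.

**(ii) The labelling.** The function $b-a$ is increasing by (3), and it is non-negative at $\frac12$ because $K+B\le A+L$. Hence $u_b^+\le u_a^+$.

**(iii) The switching lines.** Put $z_c(t)=c'-t\Lambda'$. At $z=z_c(t)$, the expression $sz+t\Lambda(s)-c(s)$ does not depend on $s$. Since $\Lambda$ touches $\Psi$ in both halves,

$$
u_c^-=u_c^+=sz+t\Lambda(s)-c(s)\quad\text{at }z=z_c(t),\ \text{ for every }s.
\tag{S6}
$$

By (i), $u_c=u_c^-$ for $z\le z_c(t)$, and $u_c=u_c^+$ for $z\ge z_c(t)$.

**(iv) The function $G$.** For $t\ge0$,

$$
\min\{u_a^+,u_b^-\}\le\tfrac z2+G(t),\quad\text{with equality wherever }u_a^+=u_b^-.
\tag{S7}
$$

Indeed, $u_a^+-u_b^-\to\pm\infty$ as $z\to\pm\infty$, so the two functions cross. At a crossing, averaging their maximands for any triple allowed in (7) shows that the common value is at least $z/2+G(t)$. Their maximisers, with the appropriate $\lambda$, give equality. The inequality at other points follows from the monotonicity in (i).

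Let $t_0$ be the largest minimiser in (8). Then

$$
\Pi=\tfrac z2+G(t)\ \text{ at }t=t_0,\qquad \Pi<\tfrac z2+G(t)\ \text{ for }t_0<t\le1.
\tag{S8}
$$

**(v) The function $W^-$.** We have

$$
W^-\ge\max\{u_a^-,\Pi\},\ \text{ with equality for }t\le\mu;\qquad W^-\le u_a\ \text{ for }t\ge\mu.
\tag{S9}
$$

The first inequality holds because $\mu\delta\ge0$ and $\Pi$ is the term $s=\frac12$ in $W^-$. For $t\le\mu$, the function $t\Psi+\mu\delta=t\Lambda+(\mu-t)\delta$ is convex on $[s_-,\frac12]$. Only the endpoints of that interval matter, and $\delta=0$ on $[0,s_-]$, which gives equality. For $t\ge\mu$ we have $t\Psi+\mu\delta\le t\widehat\Psi$, and replacing $\Psi$ by $\widehat\Psi$ does not change $u_a$.

By (S6), $\Pi-u_a^-=(\mu-t)\Delta$ at $z_a(t)$. Hence

$$
W^-=\Pi\quad\text{for }t\le\mu\text{ and }z\ge z_a(t).
\tag{S10}
$$

**(vi) The time $\nu$.** Put $d(t)=(W^--u_b)(t,z_b(t))$. By (S6),

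$$
d(t)=\max_{I_-}\big[b-a+\mu\delta-t(\Lambda-\Psi)\big]=\max_{I_-}\big[b-a-(t-\mu)\delta\big].
\tag{S11}
$$

The two maxima agree because $b-a$ is increasing, so both may be restricted to $[s_-,\frac12]$, where $\Lambda-\Psi=\delta$.

The function $d$ is continuous and non-increasing, and it is non-negative for $t\le\mu$. By (9), $\nu$ is the last time in $[0,1]$ at which $d\ge0$. In particular, $\nu\ge\min\{\mu,1\}$, and by (i),

$$
W^-\ge u_b^+\quad\text{for }t\le\nu\text{ and }z\le z_b(t).
\tag{S12}
$$

Finally, $t_0\le\nu$. This is because, at the point $(t_0,z_b(t_0))$, observation (ii) and (S6)–(S9) give

$$
W^-\ge\Pi\ge\min\{u_a^+,u_b^-\}=u_b .
$$

### B. The interval $0\le t\le t_0$

We claim that $u=\min\{u_a,u_b\}$ on this interval. By Lemma S2 and (V1), it suffices to show that the right-hand side is a subsolution. By (ii),

$$
\min\{u_a,u_b\}=\max\big\{u_b^+,\ \min\{u_a^-,u_b^-\},\ \min\{u_a^+,u_b^-\}\big\}.
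\tag{S13}
$$

The first entry is a solution. The second is a subsolution by (V4), since $\Psi$ is concave on $I_-$.

For the third entry, consider a crossing at a time $0<t<t_0$, with slopes $s_1\in I_+$ and $s_2\in I_-$. By (iv), these slopes give a maximiser in (7). Let $H=\lambda\Psi(s_1)+(1-\lambda)\Psi(s_2)$ be the height of their chord at $\frac12$. The definitions of $G$ and $t_0$ give

$$
G(t)+(t_0-t)H\ \le\ G(t_0)\ \le\ G(t)+(t_0-t)f .
$$

Thus $H\le f$, and concavity on the two halves places the whole chord below $\Psi$. Now (V4) and (V3) prove the claim.

### C. The interval $t_0\le t\le\nu$

We claim that on this interval $u$ equals

$$
v:=\min\big\{u_a,\ u_b,\ \max\{W^-,u_b^+\}\big\}=\max\big\{u_b^+,\ \min\{u_a,u_b^-,W^-\}\big\}.
\tag{S14}
$$

The two expressions agree by (ii). Using (S9), we obtain

$$
v=\max\big\{u_b^+,\ \min\{u_a^-,u_b^-\},\ \min\{u_a^+,u_b^-,\Pi\}\big\}\quad\text{for }t\le\mu,
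\tag{S15}
$$

$$
v=\max\big\{u_b^+,\ \min\{u_b^-,W^-\}\big\}\quad\text{for }t\ge\mu.
\tag{S16}
$$

*Initial data.* By (S9), $v$ is at least the right-hand side of (S15) at every time. At $t_0$, the entry $\Pi$ in that expression is redundant by (S7) and (S8). Comparing with (S13) gives $v\ge\min\{u_a,u_b\}$. The reverse inequality is immediate from (S14), so $v=u$ at $t_0$.

We now check the equation for $t_0<t<\nu$ with $t\ne\mu$.

*Subsolution.* Suppose that $t<\mu$. By (S7) and (S8), $u_a^+$ and $u_b^-$ cannot both attain the last minimum in (S15). In each minimum, the slopes of the attaining functions therefore lie in a single half $I_\pm$, where $\Psi$ is concave. For $t>\mu$, the same is clearly true of (S16). So $v$ is a subsolution by (V4) and (V3).

*Supersolution.* At a point where $v=\min\{u_a,u_b\}$, any function touching $v$ from below also touches the supersolution $\min\{u_a,u_b\}$ from below. The required inequality follows.

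The remaining points form an open set on which $v<\min\{u_a,u_b\}$. On this set $u_a^-\le W^-<u_a$ and $u_b^+<u_b$. By (iii), this forces $z_a(t)<z<z_b(t)$. Then (S12) gives $v=W^-$. This is a $C^1$ solution there, by (i) if $t>\mu$ and by (S10) if $t<\mu$.

Applying (V1), separately on either side of $\mu$ if necessary, proves the claim.

### D. The interval $\nu\le t\le1$

We first show that

$$
\max\{W^-,W^+\}=\max\{W^-,u_b^+\}\quad\text{at }t=\nu .
\tag{S17}
$$

At this time, the maximand of $W^+$ is affine on $[\frac12,s_+]$. Hence $W^+=\max\{u_b^+,\Pi_b\}$, where $\Pi_b=z/2+\nu\Lambda(\frac12)-b(\frac12)$. At $z_b(\nu)$, (S6) and (S12) give $\Pi_b=u_b^+\le W^-$. By (i), $\Pi_b\le u_b^+$ to the right of this point, and $\Pi_b\le W^-$ to its left. This proves (S17).

If $\nu=1$, then (S14) and (S17) give (S5). Suppose instead that $\nu<1$, so that $\mu\le\nu$ and $d(\nu)=0$. Consider the concave functions

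$$
h_1=(\nu-\mu)\Psi+\mu\widehat\Psi-a\ \text{ on }I_-,\qquad h_2=\nu\widehat\Psi-b\ \text{ on }[0,1].
$$

By (S11), $h_1\le h_2$ on $I_-$, with equality at some $\bar s\in[s_-,\frac12]$. In particular, $W^-\le u_b$ at time $\nu$. We also have $W^-\le u_a$ by (S9) and $u_b^+\le u_a$ by (ii). So (S14) and (S17) give

$$
u=\max\{W^-,W^+\}\quad\text{at }t=\nu .
$$

Both $W^\pm$ are solutions at later times. By (V1), $u\ge\max\{W^-,W^+\}$ for $t\ge\nu$.

For the reverse inequality, let $h$ equal $h_1$ on $[0,\bar s]$ and $h_2$ on $[\bar s,1]$. This function is concave, because $h_1'(\bar s-)\ge h_2'(\bar s)$. It majorises $h_1$ on $I_-$ and equals $h_2$ on $I_+$. By (V2) and (V1),

$$
u(t,z)\le\max_{s\in[0,1]}\big[sz+h(s)+(t-\nu)\Psi(s)\big]\qquad(t\ge\nu).
$$

On $[0,\bar s]$ this maximand is that of $W^-$, and on $I_+$ it is that of $W^+$. On $[\bar s,s_+]$ it is an affine function minus $(t-\nu)\delta$. For $s\in[\bar s,\frac12]$ we have $\delta(s)\ge\delta(\bar s)\ge\delta(s_+)=0$. The maximand at such an $s$ is therefore at most a convex combination of its values at $\bar s$ and $s_+$. It follows that

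$$
u=\max\{W^-,W^+\}\quad\text{for }\nu\le t\le1 .
\tag{S18}
$$

Since $u\le\min\{u_a,u_b\}$ by Lemma S2, this proves (S5).

### E. The optimal protocol

The menu consisting of the two pinching measurements, at all block lengths, has the same function $\Psi$ as the menu of all measurements. By Lemma S1 it has the same achievable region, for any $k_n\to\infty$ with $k_n=o(n)$. For this menu, the infimum in (S3) is over a finite set. A minimiser can be chosen as a function of $t$ and $z$ alone, that is, of the number of remaining copies and the likelihood ratio. ∎

## S4. Consequences

### A. Proof of Corollary 4

If the states commute, then $\Psi$ is concave, and statement 2 follows from Lemma S2. Measuring each copy in a common eigenbasis allows any protocol to be simulated, so statement 3 holds too.

Suppose that the states do not commute. Fix $0<\varepsilon<\min\{\Delta,\Lambda(0),\Lambda(1)\}$. For $0\le\eta\le\varepsilon/2$, take

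$$
a(s)=\Lambda(s)-\eta-\varepsilon(s-\tfrac12),\qquad b(s)=\Lambda(s)-\eta+\varepsilon(s-\tfrac12).
$$

These functions define a quadruple satisfying (3), with $K+B=A+L$. The Hoeffding constraints hold, as evaluation at $s_+$ and $s_-$ shows.

The expression minimised in (8) does not depend on $\eta$. It equals $\varepsilon/2$ at $t=0$. Taking $(s_1,s_2)=(s_+,s_-)$ in (7) bounds it below by a positive constant for all $t\ge0$. Thus $0<\mu<1$. Since $b-a<0$ on $[0,\frac12)$ and $(b-a)(\frac12)=0$, definition (9) gives $\nu=\mu$. Condition (10) now reads $\eta\ge\theta(\mu)$, where

$$
\theta(m)=\min_{s\in[0,1]}\Big[\Lambda(s)-\Psi(s)-m\,\delta(s)+\varepsilon\big|s-\tfrac12\big|\Big].
$$

We have

$$
0<\theta(\mu)<\theta(0)\le\varepsilon/2 .
$$

The first inequality holds because $\mu<1$, and the last follows by taking $s=s_+$. For the middle one, recall that $\Lambda-\Psi$ is non-negative and vanishes at $s_\pm$ together with its derivative. Any minimiser for $m=0$ therefore lies strictly between $s_-$ and $s_+$, where $\delta>0$.

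Taking $\eta=0$ disproves statement 2.

Now take $\eta=\theta(\mu)$, which gives an achievable quadruple. Suppose that non-adaptive protocols achieve it. Let $p$ and $q$ be the product distributions of their outcomes, and put

$$
\psi_n(s)=-\frac1n\log\sum p^sq^{1-s}.
$$

These functions are concave, $\kappa$-Lipschitz, and at most $\Psi$. Along a subsequence they converge uniformly to a concave function $\psi\le\Psi$.

We claim that $\max(\psi-a)\ge0$. Let $s$ maximise $\psi_n-a$, let $r\propto p^sq^{1-s}$ be the tilted distribution, and put $Y=\log\frac{e^{nK}p}{e^{nB}q}$. Merging abstentions with the guess $\sigma$ shows that

$$
e^{o(n)}\ \ge\ \sum\min\{e^{nK}p,\ e^{nB}q\}
=e^{-n(\psi_n-a)(s)}\ \mathbb E_r\min\{e^{(1-s)Y},\ e^{-sY}\}.
$$

The distribution $r$ is a product over blocks, so $\operatorname{Var}_rY\le\kappa^2nk_n=o(n^2)$. The mean of $Y$ is $-n(\psi_n-a)'(s)$. It is zero if $0<s<1$, non-negative if $s=0$, and non-positive if $s=1$. In each case, Chebyshev's inequality bounds the last expectation below by $e^{-o(n)}$. This proves the claim. The same argument gives $\max(\psi-b)\ge0$.

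Choose $s_1$ and $s_2$ with $\psi(s_1)\ge a(s_1)$ and $\psi(s_2)\ge b(s_2)$. Since $\eta<\theta(0)$, we have $a>\Psi$ on $I_-$ and $b>\Psi$ on $I_+$. Hence $s_2<\frac12<s_1$. Both $a$ and $b$ are at least $\Lambda-\varepsilon$, so concavity gives

$$
f\ge\psi(\tfrac12)\ge\Lambda(\tfrac12)-\varepsilon=f+\Delta-\varepsilon>f .
$$

This contradiction disproves statement 3. ∎

### B. Proof of Corollary 5

By symmetry, $\Lambda$ is the constant $\xi=\Psi(s_+)$, and $\Delta=\xi-f$. Concavity on $I_+$ gives $\Delta\le x_1(s_*-s_+)$, so $x_0<x_1$. By (S4), $\xi\le2fs_+$. Hence $\Delta\le2f(s_+-\frac12)$, which gives $x_0\le2f$.

Here $a(s)=K+(1-s)x$ and $b(s)=a(1-s)$. Consequently,

$$
G(t)-tf=\max_{s\in I_+}\big[t(\Psi(s)-f)-(1-s)x\big]-K .
\tag{S19}
$$

Suppose that $x\ge x_1$. For $t\le1$, the maximiser in (S19) is at least $s_*$, so $\Psi\le f$ there. The expression (S19) is thus non-increasing on $[0,1]$, and $t_0=1$. Section S3 B gives the first line of (11).

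Suppose that $x\le x_1$. Taking $s=s_*$ bounds (S19) below by $-(1-s_*)x-K$, and equality holds at $t=x/x_1$. By (8), $\mu=x/x_0$.

If $x_0\le x\le x_1$, then $\mu\ge1$ and $\nu=1$. The point $z=0$ lies between $z_a(1)=-x$ and $z_b(1)=x$. By (S10) and (S12),

$$
\max\{W^-,u_b^+\}(1,0)=\Pi(1,0)=f-(1-s_*)x-K .
$$

This equals $(\Psi-a)(s_*)$, so it is at most $u_a(1,0)=u_b(1,0)$. Equation (S14) gives the second line of (11).

Finally, if $x<x_0$, then $\mu<1$. Since $b(s)-a(s)=(2s-1)x$, definition (9) gives $\nu=\mu$. By symmetry $W^-(1,0)=W^+(1,0)$, and (S18) gives the third line of (11). At $x=x_0$, the second and third lines agree. ∎
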